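# Minimax Rates for the Mean Function in Generalized Gaussian Process Regression, and the Exceptional Role of the Probit Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the latent mean function of binary functional data can be estimated when the covariance kernel of the latent Gaussian process is unknown. There are $M$ independent curves, each observed at $n\ge2$ independent uniform points of a $Q$-dimensional covariate space. The mean has Hölder smoothness $r$ and the kernel has smoothness $s\le r$.

The answer depends on the link function. For the probit link the minimax squared error is of order $M^{-1}+(Mn^2)^{-2/(2+1/r+Q/s)}$. For every other smooth link it is of the order $M^{-1}+(Mn)^{-2/(2+1/r)}$ familiar from Gaussian data, provided that the latent variance is bounded away from zero, that $Q/s\le1+1/r$, and that $n$ is at least a fixed number. For the logit link five points per curve suffice. With $r=s=2$, $Q=1$ and bounded $n\ge5$, the two rates are $M^{-2/3}$ and $M^{-4/5}$.

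We also give rates for common grids and for binomial and Poisson responses. Finally, we prove that the exact marginal likelihood estimator is consistent for binary data when $n$ is fixed and the fitted family contains the truth.

## 1 Introduction

A generalized Gaussian process functional regression (GGPFR) model for curves $z_1,\dots,z_M$ takes the form
$$
E\{z_m(t)\mid\tau_m\}=h\{\beta(t)+\tau_m(x_m(t))\},\qquad \tau_m\sim GP(0,k).\tag{1}
$$
Here $h$ is a known inverse link, $\beta$ is the common mean function and $x_m(t)$ is a vector of covariates. Wang and Shi (2014) introduced this model for binary, count and other non-Gaussian responses. Their asymptotic theory concerns the prediction of one curve with a known mean. They left open the consistency of mean estimation, and its rate as the number $M$ of curves and the number $n$ of points per curve grow (their Remarks 3 and A.2).

For the identity link the problem is well understood. With independent sampling times, an $r$-smooth mean has minimax squared error
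$$
\mathsf G=M^{-1}+(Mn)^{-2/(2+1/r)}.\tag{2}
$$
This is due to Cai and Yuan (2011); see also Li and Hsing (2010) and, more recently, Gupta and Sriperumbudur (2026). The kernel need not be estimated, because averaging over curves removes $\tau_m$.

With a nonlinear link, averaging gives a distorted version of $\beta$, and the distortion depends on the latent variance (Zeger, Liang and Albert, 1988). Hall, Müller and Yao (2008) deal with this by assuming that the latent variation is small. Without that assumption the variance has to be learned, and a single binary observation cannot separate it from the mean.

We show that the cost of learning the variance depends on the link. Suppose that $k$ is unknown, with smoothness $s\le r$, and that the covariates are independent and uniform on a $Q$-dimensional cube. For the probit link the minimax rate is then
$$
\mathsf P=M^{-1}+(Mn^2)^{-2/(2+1/r+Q/s)}.\tag{3}
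$$
The roughness of the kernel and the number of covariates both enter, although $\beta$ is a function of time alone. For every other smooth link, (2) is attainable if the latent variance is bounded away from zero, $Q/s\le1+1/r$, and $n$ exceeds a constant. So the logit and probit models, often treated as interchangeable, have different minimax rates.

The reason is as follows. Latent variation at scales finer than the closest observed pairs acts as independent noise, and replaces $h$ by its convolution with a small normal distribution. For the probit link this is the same link on another scale, so the change is confounded with the size of $\beta$. Any other link changes shape. A few observations on one curve can detect the change of shape, and their mutual distances need not tend to zero.

Several ingredients come from earlier work.

- The arbitrary latent scale of probit models is classical. Rabe-Hesketh and Skrondal (2001) discuss the identification of random effects models for categorical data in finite dimensions.
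- Chamberlain (2010) singles out one link, the logit, in a different problem with unrestricted individual effects.
- The exponent in (3) has the form found by Shen, Gao, Witten and Han (2020) for variance functions, where close pairs also carry the information.
- Our estimators smooth one-step corrections computed on a split sample (Bickel, 1982; Kennedy, 2023), and Lemma 2 uses the sign-change argument for Chebyshev systems (Karlin and Studden, 1966).

Shirota (2026) studies the related question of how replication identifies a nonlinear latent covariance. We know of no earlier minimax rate for the latent mean in (1) with binary responses, and of no earlier result showing that this rate depends on the link.

Section 2 sets out the model, two identification lemmas and the estimators. Section 3 states the convergence results, Section 4 gives examples and Section 5 discusses what remains open. All proofs are in the appendices.

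## 2 Generalized Gaussian process functional regression with an unknown kernel

### 2.1 The Model

Covariates take values in $[0,1]^Q$. Time is their first coordinate, written $t$ for a point $x$ and $t_{mi}$ for a point $x_{mi}$. The case $Q=1$ is ordinary functional data. Let $\tau_1,\dots,\tau_M$ be independent centered Gaussian processes with kernel $k$, independent of the design, and put $\eta_m(x)=\beta(t)+\tau_m(x)$. Given the design and these processes, the responses are independent, with
$$
z_{mi}\sim \mathrm{Bin}\{1,h(\eta_m(x_{mi}))\},\qquad i=1,\dots,n,\quad m=1,\dots,M.
$$

Throughout, $h$ is an infinitely differentiable distribution function, with $h'>0$ and with bounded derivatives of each order. We call the link *probit* if $h'$ is a normal density. We also consider *count responses*. These are either $\mathrm{Bin}\{N,h(\eta)\}$ with fixed $N\ge2$, or Poisson with mean $e^\eta$, in which case $h$ denotes the exponential function.

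There are two designs. In the *independent design* the $x_{mi}$ are independent and uniform on $[0,1]^Q$. In the *common design* every curve is observed on the grid $\{1/\nu,2/\nu,\dots,1\}^Q$, so that $n=\nu^Q$.

For a function $f$ on a cube and $\ell=\lceil s\rceil-1$, let $\|f\|_s$ be the maximum of the supremum norms of the derivatives of orders $0,\dots,\ell$ and the $(s-\ell)$-Hölder constants of the derivatives of order $\ell$. Fix $r\ge s>0$ and $0\le v_0<L$, and define
$$
\mathcal F=\{(\beta,k):\ \|\beta\|_r\le L,\ \ k\text{ is a covariance kernel},\ \ \|k\|_s\le L,\ \ k(x,x)\ge v_0\text{ for all }x\}.
$$
No stationarity or parametric form is imposed on $k$. The minimax risk is
$$
R=\inf_{\hat\beta}\ \sup_{(\beta,k)\in\mathcal F}E\int_0^1\{\hat\beta(t)-\beta(t)\}^2\,dt .
$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $h,r,s,Q,L,v_0$ and $N$. They do not depend on $M$ or $n$, except where $n$ is said to be fixed.

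### 2.2 Identification of the Latent Scale

Let $\Theta_g$ be the convex set of pairs $\vartheta=(\mu,\Sigma)$, where $\mu\in\mathbb R^g$ and $\Sigma$ is a positive semidefinite $g\times g$ matrix. For $\eta\sim N(\mu,\Sigma)$ define two vectors of moments:
$$
\Xi(\vartheta)=\big(Eh(\eta_i),\ Eh(\eta_i)h(\eta_j)\big)_{i\le j},\qquad
\Pi(\vartheta)=\Big(E\prod_{i\in S}h(\eta_i)\Big)_{\emptyset\ne S\subset\{1,\dots,g\}} .
$$
The vector $\Pi$ determines, and is determined by, the law of $g$ binary responses. The vector $\Xi$ contains the moments $Eh(\eta_i)^2$, which binary data reveal only through pairs of nearby observations.

The derivative of $Ef(\eta)$ in a direction $(\delta,\Gamma)$ is
$$
\sum_i\delta_i\,E\partial_if(\eta)+\tfrac12\sum_{i,j}\Gamma_{ij}\,E\partial_i\partial_jf(\eta).\tag{4}
$$
Thus $\Xi$ and $\Pi$ have bounded derivatives of each order on $\Theta_g$, up to its boundary. By Whitney's extension theorem they are restrictions of smooth maps.

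**Lemma 1:** *For every link, $|\vartheta-\vartheta'|\lesssim|\Xi(\vartheta)-\Xi(\vartheta')|$ on each bounded subset of $\Theta_g$. For $g=1$ the Jacobian matrix of $\Xi$ is everywhere invertible.*

For the Poisson model only $g=1$ is needed. There $\Xi(\mu,v)=(e^{\mu+v/2},e^{2\mu+2v})$, and both assertions are evident.

The latent values at $g$ nearby covariate points have a parameter close to the compact set
$$
\mathcal E=\{(\mu\mathbf 1,\ v\mathbf 1\mathbf 1^T):\ |\mu|\le L,\ v_0\le v\le L\}\subset\Theta_g .
$$
The next lemma is where the probit link differs from the others.

**Lemma 2:** *Suppose that the link is not probit and that $v_0>0$. There is an integer $n_0\ge3$ with the following property. For $g=n_0$, the set $\mathcal E$ has a compact neighborhood $\mathcal N$ in $\Theta_g$ on which the derivative $D\Pi$ is injective and*
$$
|\vartheta-\vartheta'|\lesssim|\Pi(\vartheta)-\Pi(\vartheta')| .
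$$
*One can take $n_0=5$ for the logit link and $n_0=4$ for the complementary log-log link.*

### 2.3 Estimation

We describe the estimators for the independent design. Let $K$ be a bounded function supported on $[0,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\lceil r\rceil$. For $b\le1/2$ set
$$
K_b(t,t')=b^{-1}K\{\pm(t'-t)/b\},
$$
with the plus sign when $t\le1/2$ and the minus sign otherwise. For points of $[0,1]^Q$, $K_b(x,x')$ is the product over coordinates.

If $M<10$ we put $\hat\beta=0$. Otherwise half of the curves are used for a pilot fit and the other half for a correction. Bandwidths are specified in Appendix B, and all minimizers are chosen measurably.

**Pilot fit.** Define
$$
m_1(x)=Eh(\eta_1(x)),\qquad m_2(x,x')=E\{h(\eta_1(x))h(\eta_1(x'))\}.
$$
Divide the first half of the curves into five nearly equal blocks. In each block estimate $m_1(x)$ by averaging $K_{w_0}(x,x_{mi})z_{mi}$. Estimate $m_2(x,x')$ by averaging $K_{w_0}(x,x_{mi})K_{w_0}(x',x_{mj})z_{mi}z_{mj}$ over curves and over $i\ne j$. Let $\hat m_1$ and $\hat m_2$ be the pointwise medians of the five estimates.

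**Correction.** Write $o_i=(x_i,z_i)$. Each estimator has the form
$$
\hat\beta(t)=\text{average of }\ K_b(t,t_{mi_1})\,\psi(o_{mi_1},\dots,o_{mi_g}),\tag{5}
$$
where the average is over the second half of the curves and over ordered $g$-tuples of distinct indices. There are three choices of $\psi$.

*The pair estimator* has $g=2$ and is available for every link. Let $\hat\vartheta=(\hat\mu,\hat v)$ minimize $|\Xi(\vartheta)-(\hat m_1(x_1),\hat m_2(x_1,x_1))|$ over $[-L,L]\times[0,L]\subset\Theta_1$. Let $\lambda^T$ be the first row of $D\Xi(\hat\vartheta)^{-1}$, and put
$$
\psi(o_1,o_2)=\hat\mu+\lambda^T\big\{(z_1,\ K_w(x_1,x_2)z_1z_2)^T-\Xi(\hat\vartheta)\big\}.
$$

*The group estimator* has $g=n_0$ and requires the conditions of Lemma 2. Choose a constant $\rho>0$ such that, for every $(\beta,k)\in\mathcal F$, the latent parameter at $x_1,\dots,x_g$ lies in $\mathcal N$ whenever $\max_j|x_j-x_1|_\infty\le\rho$. Let $W(x_1,\dots,x_g)$ be the uniform density of $(x_2,\dots,x_g)$ on this region, given $x_1$.

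Let $\hat\vartheta=(\hat\mu,\hat\Sigma)$ minimize over $\mathcal N$ the distance between $\Xi(\vartheta)$ and $(\hat m_1(x_i),\hat m_2(x_i,x_j))_{i\le j}$. Let $\lambda^T$ be the row of the Moore–Penrose inverse of $D\Pi(\hat\vartheta)$ that corresponds to $\mu_1$, and put
$$
\psi(o_1,\dots,o_g)=W(x_1,\dots,x_g)\Big[\hat\mu_1+\lambda^T\Big\{\Big(\prod_{i\in S}z_i\Big)_S-\Pi(\hat\vartheta)\Big\}\Big].
$$
The radius $\rho$ stays fixed, whereas the bandwidth $w$ of the pair estimator must tend to zero.

*The count estimator* has $g=1$. Put $T(z)=(z/N,\ z(z-1)/\{N(N-1)\})^T$ for binomial responses and $T(z)=(z,\ z(z-1))^T$ for Poisson responses. In both cases $E(T\mid\eta)=(h(\eta),h(\eta)^2)^T$. The pilot estimate of $(m_1(x),m_2(x,x))$ is now the coordinatewise median of the five block averages of $K_{w_0}(x,x_{mi})T(z_{mi})$. Obtain $\hat\vartheta$ and $\lambda$ from it as for the pair estimator, and put $\psi(o_1)=\hat\mu+\lambda^T\{T(z_1)-\Xi(\hat\vartheta)\}$.

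## 3 Consistency and rates of convergence

The rates $\mathsf G$ and $\mathsf P$ were defined in (2) and (3). The first three theorems concern the independent design.

**Theorem 1:** *Let the responses be binary and let $n\ge2$. For every link the pair estimator has risk $\lesssim\mathsf P$, uniformly over $\mathcal F$. Moreover,*
$$
R\asymp M^{-1}+(Mn^2)^{-2/(2+1/r+Q/s)}
$$
*in each of the following cases:*

*(a) the link is probit;*

*(b) $v_0=0$ and $h$ is not affine on $[-L,L]$.*

**Theorem 2:** *Let the responses be binary. Suppose that the link is not probit, that $v_0>0$ and that $n\ge n_0$. Then*
$$
\mathsf G\ \lesssim\ R\ \lesssim\ \mathsf G+(Mn^2)^{-2/(1+Q/s)},
$$
*and the group estimator achieves the upper bound. In particular, if $Q/s\le1+1/r$, then*
$$
R\asymp M^{-1}+(Mn)^{-2/(2+1/r)} .
$$

**Theorem 3:** *For count responses, any $v_0\ge0$ and any $n\ge1$,*
$$
\mathsf G\ \lesssim\ R\ \lesssim\ \mathsf G+(Mn)^{-4/(2+Q/s)},
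$$
*and the count estimator achieves the upper bound. In particular, $R\asymp\mathsf G$ if $Q/s\le2+2/r$.*

**Remark 1.** Suppose that $v_0>0$ and $Q/s\le1+1/r$. Theorems 1 and 2 then characterize the probit link: the Gaussian rate holds for all $M$ and all sufficiently large $n$ if and only if the link is not probit. When the condition on $Q/s$ fails, the extra term in Theorem 2 is still polynomially smaller than the second term of $\mathsf P$.

**Remark 2.** The probit lower bound is local. Let $h=\Phi$ and let $(\beta_0,k_0)\in\mathcal F$ satisfy $\|\beta_0\|_r<L$, $\|k_0\|_s<L$ and $\beta_0\not\equiv0$. The second term of $\mathsf P$ remains a lower bound on any fixed neighborhood of $(\beta_0,k_0)$ in these norms, with a constant depending on the neighborhood.

**Remark 3.** Theorem 1(b) shows that the condition $v_0>0$ cannot be dropped from Theorem 2. Some condition on $n$ is also needed. For $n=2$, every link and every $v_0$, we prove in Appendix C that
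$$
R\gtrsim M^{-2/(2+Q/s)}.\tag{6}
$$
This is of larger order than $\mathsf G$ unless $r=s$ and $Q=1$.

On a common grid no close pairs accumulate as $M$ grows, and the contrast between the links needs no condition on $Q/s$.

**Theorem 4:** *Consider the common design, with any $M,\nu\ge1$.*

*(i) For binary responses in case (a) or (b) of Theorem 1, $R\asymp M^{-1}+\nu^{-2s}$.*

*(ii) For binary responses with a link that is not probit and $v_0>0$, and for count responses, $R\asymp M^{-1}+\nu^{-2r}$.*

The last result concerns the empirical Bayes criterion of Wang and Shi (2014), evaluated exactly.

**Theorem 5:** *Consider binary responses and the independent design, with $n\ge2$ fixed and $M\to\infty$. Let $\mathcal F_0\subset\mathcal F$ be closed in the supremum norm and contain the true $(\beta,k)$. Let $(\tilde\beta,\tilde k)$ maximize the marginal likelihood over $\mathcal F_0$.*

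*(i) For every link, $(\tilde\beta,\tilde k)\to(\beta,k)$ uniformly, almost surely.*

*(ii) Suppose that the link is not probit, $v_0>0$, $n\ge n_0$ and $r>1/2$. Suppose also that the kernels in $\mathcal F_0$ have metric entropy $O(u^{-1/r})$ at radius $u$ in the supremum norm. Then*
$$
\int_0^1(\tilde\beta-\beta)^2=O_P\big(M^{-2r/(2r+1)}\big).
$$

The entropy condition holds for any family of kernels that is Lipschitz in a hyper-parameter ranging over a bounded subset of a Euclidean space. The hyper-parameter itself need not be identifiable.

## 4 Examples

**(i) Smoothness and dimension.** The table gives the term that is added to $M^{-1}$ in the minimax risk under the independent design. It also gives the order of $n$ from which the risk is of order $M^{-1}$. For the logit link we assume $v_0>0$ and $n\ge5$.

| $(r,s,Q)$ | Probit term | Probit threshold | Logit term | Logit threshold |
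|---|---|---|---|---|
| $(2,2,1)$ | $(Mn^2)^{-2/3}$ | $M^{1/4}$ | $(Mn)^{-4/5}$ | $M^{1/4}$ |
| $(2,1,1)$ | $(Mn^2)^{-4/7}$ | $M^{3/8}$ | $(Mn)^{-4/5}$ | $M^{1/4}$ |
| $(2,2,3)$ | $(Mn^2)^{-1/2}$ | $M^{1/2}$ | $(Mn)^{-4/5}$ | $M^{1/4}$ |

The first row corresponds to the usual assumption of two derivatives. The second admits the Brownian and exponential kernels. In general the probit threshold is $M^{(1/r+Q/s)/4}$, compared with $M^{1/(2r)}$ for Gaussian data.

**(ii) Two probit models with the same law.** Take $h=\Phi$ and the common design. Let $\kappa_\nu$ be a correlation kernel that vanishes between distinct grid points, and let $0<a<1$. Then
$$
(\beta,\ k)\qquad\text{and}\qquad\Big(\frac{\beta}{\sqrt{1-a}},\ \frac{k+a\kappa_\nu}{1-a}\Big)
$$
give the responses the same distribution. The smoothness bound on the kernel allows $a$ of order $\nu^{-s}$. This produces the term $\nu^{-2s}$ in Theorem 4(i), however smooth $\beta$ is and however many curves are observed.

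## 5 Discussion

Within the class $\mathcal F$, the mean function of the GGPFR model can be estimated consistently without a parametric kernel. For binary data the optimal rate is determined by the link as well as by smoothness. The lower bounds apply to every estimator, including those based on Laplace approximation. We have not proved upper bounds for Laplace-based estimators, and Theorem 5 is limited to fixed $n$.

The advantage of links other than the probit rests on the normality of the latent process and on the exact shape of $h$. It is a statement about rates, and the constants may be large for a link that is close to the probit.

Several cases remain open. The bounds in Theorems 2 and 3 need not match when $Q/s$ exceeds the stated limits. For the logit link we do not know whether three or four points per curve suffice. We have assumed $r\ge s$, known smoothness and the two designs of Section 2.1. It would be useful to treat covariates that follow a separate random path on each curve, since close pairs are then much more frequent than under independent sampling in several dimensions.

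## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* First let $g=1$ and $\eta\sim N(\mu,v)$. We omit the argument $\eta$ of $h$. By (4), the Jacobian determinant of $\Xi$ is
$$
\Delta=E(h')\,E\{(hh')'\}-E(h'')\,E(hh').
$$
At $v=0$ this equals $h'(\mu)^3>0$. For $v>0$, the identity $Ef'(\eta)=v^{-1}E\{(\eta-\mu)f(\eta)\}$ gives
$$
\Delta=v^{-1}\{E(h')\}^2\,\mathrm{Cov}_*\{h(\eta),\eta\}>0 .
$$
Here $\mathrm{Cov}_*$ refers to the law of $\eta$ reweighted by $h'$, and the covariance is positive because $h$ is strictly increasing.

For $p\in(0,1)$ and $v\ge0$ let $\mu(p,v)$ be the unique solution of $Eh=p$, and let $q(p,v)$ be the corresponding value of $Eh^2$. These functions are smooth, and $\partial q/\partial v=\Delta/E(h')>0$. On a compact rectangle of values of $(p,v)$ it follows that
$$
|v-v'|\lesssim|p-p'|+|q-q'|,\qquad|\mu-\mu'|\lesssim|p-p'|+|v-v'|.
$$
This proves the lemma for $g=1$.

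For general $g$, that case controls the differences $\delta_i$ and $\Gamma_{ii}$ of the means and variances. Along the segment from $\vartheta$ to $\vartheta'$, the derivative of $Eh(\eta_i)h(\eta_j)$ for $i\ne j$ is
$$
\Gamma_{ij}\,E\{h'(\eta_i)h'(\eta_j)\}+O(|\delta_i|+|\delta_j|+|\Gamma_{ii}|+|\Gamma_{jj}|).
$$
The coefficient of $\Gamma_{ij}$ is bounded below by a positive constant on bounded sets. Integration along the segment therefore controls $\Gamma_{ij}$. $\square$

*Proof of Lemma 2.* Let $g\ge3$ and fix a point $(\mu\mathbf1,v\mathbf1\mathbf1^T)$ of $\mathcal E$. At this point all coordinates equal a single variable $\eta\sim N(\mu,v)$. Suppose that $D\Pi$ annihilates $(\delta,\Gamma)$, where $\Gamma$ is symmetric. By (4), for every $S$ of size $j$,
$$
\sum_{i\in S}\Big\{\delta_iE(h'h^{j-1})+\tfrac12\Gamma_{ii}E(h''h^{j-1})\Big\}+E(h'^2h^{j-2})\sum_{\substack{i<l\\ i,l\in S}}\Gamma_{il}=0,\tag{7}
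$$
where the last term is absent for $j=1$.

Since $E(h'^2)>0$, the equations with $j=2$ show that $\Gamma_{il}=\gamma_i+\gamma_l$ for $i\ne l$, for some numbers $\gamma_i$. Equation (7) then becomes $\sum_{i\in S}f_i(j)=0$, where
$$
f_i(j)=\delta_iE(h'h^{j-1})+\tfrac12\Gamma_{ii}E(h''h^{j-1})+\gamma_iE\{h'\,(h^{j-1})'\}.
$$
Let $1\le j\le g-1$. Comparing two sets $S$ that differ in one element shows that $f_i(j)$ does not depend on $i$, so it is zero. Gaussian integration by parts in the last term now gives
$$
E\{u_i(\eta)\,h'(\eta)\,h(\eta)^{j-1}\}=0,\qquad j=1,\dots,g-1,\tag{8}
$$
with
$$
u_i(y)=\delta_i+\gamma_i\,\frac{y-\mu}{v}+\Big(\frac{\Gamma_{ii}}2-\gamma_i\Big)\frac{h''(y)}{h'(y)} .
$$

The functions $1$, $y$ and $h''/h'$ are linearly independent. Otherwise $\log h'$ would be a polynomial of degree at most two, and the density $h'$ would be normal. Hence $u_i\equiv0$ implies $\delta_i=\gamma_i=\Gamma_{ii}=0$. It remains to choose $g$ so that (8) forces $u_i\equiv0$.

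Let $U$ be the span of the three functions. Suppose that $u\in U$ satisfies (8) for all $j\ge1$. Polynomials are dense in $C[0,1]$ and $h$ is injective, so the finite signed measure $uh'\,dN(\mu,v)$ vanishes, and $u\equiv0$. Since $U$ has finite dimension, finitely many equations suffice at each $(\mu,v)$. The same equations suffice in a neighborhood of $(\mu,v)$, because full rank is an open condition. By compactness one value of $g$ works throughout $\mathcal E$.

An explicit value is available if every nonzero $u\in U$ has at most $\zeta$ zeros. There is then a nonzero polynomial $p$ of degree at most $\zeta$ such that $u\cdot p(h)$ does not change sign. This contradicts (8) when $g\ge\zeta+2$.

- For the logit link $h''/h'=1-2h$. Thus either $u$ is affine or $u''$ has exactly one zero, and Rolle's theorem gives $\zeta=3$.
- For the complementary log-log link $h''/h'=1-e^y$, which gives $\zeta=2$.

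We have shown that $D\Pi$ is injective on $\mathcal E$, and hence on a compact neighborhood of $\mathcal E$. Suppose that the asserted inequality failed on every such neighborhood. There would be points $\vartheta_l\ne\vartheta_l'$, converging to points $\vartheta,\vartheta'$ of $\mathcal E$, with
$$
|\Pi(\vartheta_l)-\Pi(\vartheta_l')|\big/|\vartheta_l-\vartheta_l'|\to0 .
$$
Then $\Pi(\vartheta)=\Pi(\vartheta')$. On $\mathcal E$ the components for $S=\{1\}$ and $S=\{1,2\}$ are $Eh$ and $Eh^2$, so $\vartheta=\vartheta'$ by Lemma 1. A limit point of $(\vartheta_l-\vartheta_l')/|\vartheta_l-\vartheta_l'|$ is then a unit vector annihilated by $D\Pi(\vartheta)$, which is impossible. $\square$

## Appendix B. Upper bounds

For $M<10$ all the asserted bounds are of order one and are achieved by $\hat\beta=0$. We assume $M\ge10$.

**Lemma 3:** *In the independent design let $V$ be the average of $F(o_{i_1},\dots,o_{i_g})$ over the ordered $g$-tuples of distinct observations on one curve, where $n\ge g$. Suppose that $E(F^2\mid x_1,\dots,x_g)\le G(x_1,\dots,x_g)^2$ with $G\ge0$. For $I\subset\{1,\dots,g\}$ put $G_I=E(G\mid x_i,\ i\in I)$. Then*
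$$
EV^2\lesssim\sum_I n^{-|I|}\,EG_I^2 .
$$

*Proof.* Expand $V^2$. The fraction of pairs of tuples that share exactly $j$ observations is $O(n^{-j})$. For such a pair, the Cauchy–Schwarz inequality given the design bounds the expected product by the expected product of the two values of $G$. Integrating out the unshared design points leaves the expectation of a product of functions $G_I$ and $G_{I'}$ with $|I|=|I'|=j$. This is at most $\max(EG_I^2,EG_{I'}^2)$. $\square$

**Lemma 4:** *For binary responses and $n\ge2$, the bandwidth $w_0$ can be chosen so that*
$$
\sup_xE|\hat m_1(x)-m_1(x)|^4+\sup_{x,x'}E|\hat m_2(x,x')-m_2(x,x')|^4\ \lesssim\ \mathsf E:=M^{-1}+(Mn^2)^{-2/(1+Q/s)} .
$$
*For count responses the corresponding bound for the pilot estimate holds with $\mathsf E:=M^{-1}+(Mn)^{-4/(2+Q/s)}$.*

*Proof.* The functions $m_1$ and $m_2$ are smooth functions of $\beta(t)$, $\beta(t')$, $k(x,x)$, $k(x',x')$ and $k(x,x')$. Since $r\ge s$, their norms $\|\cdot\|_s$ are uniformly bounded. Each block estimate therefore has bias $O(w_0^s)$. By Lemma 3 its variance is
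$$
O\{M^{-1}+(Mnw_0^Q)^{-1}+(Mn^2w_0^{2Q})^{-1}\}.
$$
Put
$$
e=\max\{M^{-1/2},\ (Mn)^{-1/(2+Q/s)},\ (Mn^2)^{-1/(2+2Q/s)}\},\qquad w_0=e^{1/s}/2 .
$$
The mean squared error of each block estimate is then $O(e^2)$. The median can be in error by more than $u$ only if at least three of the five independent estimates are. This has probability $O\{(e/u)^6\}$, so the fourth moment of the error of the median is $O(e^4)$.

It remains to check that $e^4\lesssim\mathsf E$. Only the middle term needs attention. With $d=\max\{M^{-1/2},(Mn^2)^{-1/(1+Q/s)}\}\le1$,
$$
(Mn)^2=M\cdot Mn^2\ge d^{-(3+Q/s)}\ge d^{-(2+Q/s)}.
$$
Hence $(Mn)^{-4/(2+Q/s)}\le d^2\le\mathsf E$.

For counts, $T(z)$ has uniformly bounded second moments given the design. The same argument applies without the terms involving $Mn^2$. $\square$

In all three constructions the true latent parameter $\vartheta$ belongs to the set over which the pilot criterion is minimized. For the group estimator this holds wherever $W>0$. By Lemmas 1 and 4,
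$$
E|\hat\vartheta-\vartheta|^4\lesssim\mathsf E,\tag{9}
$$
uniformly in the covariate values. The vectors $\lambda$ are bounded, by Lemmas 1 and 2 and compactness. Below, bias and variance are calculated conditionally on the pilot fit.

*Upper bound in Theorem 1.* We have
$$
E\{K_w(x_1,x_2)z_1z_2\mid x_1\}=\int K_w(x_1,x')\,m_2(x_1,x')\,dx'=m_2(x_1,x_1)+O(w^s).
$$
Taylor's formula for $\Xi$ at $\hat\vartheta$ and the definition of $\lambda$ give
$$
E(\psi\mid x_1)=\hat\mu+\lambda^T\{\Xi(\vartheta)-\Xi(\hat\vartheta)\}+O(w^s)=\beta(t_1)+O(|\hat\vartheta-\vartheta|^2+w^s).
$$
By (9) and Jensen's inequality, the expected squared bias of (5) is $O(b^{2r}+w^{2s}+\mathsf E)$.

For the variance apply Lemma 3 with
$$
G=C\,|K_b(t,t_1)|\,\big(1+w^{-Q}1\{|x_1-x_2|_\infty\le w\}\big).
$$
The last factor has a bounded integral in either argument. Hence $EG_\emptyset^2\lesssim1$ and $EG_{\{1,2\}}^2\lesssim(bw^Q)^{-1}$. By the Cauchy–Schwarz inequality, $EG_{\{1\}}^2+EG_{\{2\}}^2\lesssim b^{-1}$. Therefore, uniformly in $t$,
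$$
E\{\hat\beta(t)-\beta(t)\}^2\lesssim b^{2r}+w^{2s}+\mathsf E+\frac1M+\frac1{Mnb}+\frac1{Mn^2bw^Q}.\tag{10}
$$

Take
$$
\epsilon=\max\{M^{-1/2},\ (Mn^2)^{-1/(2+1/r+Q/s)}\},\qquad b=\epsilon^{1/r}/2,\qquad w=\epsilon^{1/s}/2 .
$$
Since $Q/s\ge1/r$,
$$
(Mn)^2=M\cdot Mn^2\ge\epsilon^{-(4+1/r+Q/s)}\ge\epsilon^{-(4+2/r)},
$$
so $(Mnb)^{-1}\lesssim\epsilon^2$. The other terms of (10) are also $O(\epsilon^2)$, and $\epsilon^2\asymp\mathsf P$. $\square$

*Upper bounds in Theorems 2 and 3.* For the group estimator, the conditional mean of $(\prod_{i\in S}z_i)_S$ is exactly $\Pi(\vartheta)$. Since $D\Pi(\hat\vartheta)$ is injective,
$$
\lambda^TD\Pi(\hat\vartheta)(\vartheta-\hat\vartheta)=\mu_1-\hat\mu_1,
$$
where $\mu_1=\beta(t_1)$. Taylor's formula yields
$$
E(\psi\mid x_1,\dots,x_g)=W(x_1,\dots,x_g)\{\beta(t_1)+O(|\hat\vartheta-\vartheta|^2)\}.
$$
The function $W$ is bounded and integrates to one over $x_2,\dots,x_g$. Thus the expected squared bias is $O(b^{2r}+\mathsf E)$. Lemma 3 with $G=C|K_b(t,t_1)|$ bounds the variance by $O\{M^{-1}+(Mnb)^{-1}\}$. With $b=(Mn)^{-1/(2r+1)}/2$ the risk is $O(\mathsf G+\mathsf E)$.

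The same calculation applies to the count estimator, with $g=1$, $W=1$ and $\Xi$ in place of $\Pi$. In each theorem the stated condition on $Q/s$ gives $\mathsf E\lesssim\mathsf G$. $\square$

*Upper bounds in Theorem 4.* For bounded $\nu$ the zero estimator suffices, so let $\nu$ be large. We use one line of the grid parallel to the time axis. Averages over curves estimate each moment needed below with mean squared error $O(M^{-1})$.

For (i), let $x$ be a point of this line. Estimate $m_1(x)$, and estimate $m_2(x,x')$ at the $\lceil s\rceil$ nearest grid points $x'\ne x$ on one side of $x$. Polynomial extrapolation to $x'=x$ has bounded weights and bias $O(\nu^{-s})$. The minimum distance estimator based on $\Xi$ then estimates $\beta(t)$ with mean squared error $O(M^{-1}+\nu^{-2s})$, by Lemma 1.

For binary responses in (ii), take $x$ and its $n_0-1$ nearest neighbors on one side. Their latent parameter lies in $\mathcal N$. Minimize over $\mathcal N$ the distance between $\Pi(\vartheta)$ and its empirical version. By Lemma 2 this estimates $\beta(t)$ with mean squared error $O(M^{-1})$. For counts, the average of $T(z)$ at $x$ and Lemma 1 give the same bound.

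Finally, interpolate the estimates at the grid times by piecewise polynomials of degree $\lceil r\rceil-1$. The weights are bounded and the additional squared bias is $O(\nu^{-2r})$. $\square$

## Appendix C. Lower bounds

We use the two-point method, Assouad's lemma, and Fano's method with the Varshamov–Gilbert bound (Tsybakov, 2009, Chapter 2).

Fix a nonzero smooth function $0\le\phi\le1$ with compact support in $(0,1)$. Given $J\asymp b^{-1}$ disjoint intervals $[a_j,a_j+b)$ and $\omega\in\{0,1\}^J$, put
$$
\phi_\omega(t)=\sum_j\omega_j\,\phi\{(t-a_j)/b\}.
$$
Fix also a smooth positive definite function $\kappa$ on $\mathbb R^Q$, with $\kappa(0)=1$, that vanishes outside $(-1,1)^Q$. A normalized self-convolution of a symmetric bump will do. Write $\kappa_w(x,x')=\kappa\{(x-x')/w\}$.

### C.1 The terms shared with Gaussian data

Let $k\equiv v$ with $v_0<v<L$. Compare $\beta\equiv0$ with $\beta\equiv cM^{-1/2}$. The data are a randomization of $M$ independent $N(\beta,v)$ variables, so the Kullback–Leibler divergence is at most $c^2/(2v)$. Hence $R\gtrsim M^{-1}$ for all responses and both designs.

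For the independent design keep this kernel and take $\beta_\omega=cb^r\phi_\omega$, with $b\asymp(Mn)^{-1/(2r+1)}$. Because $0<h<1$ and $h''$ is bounded,
$$
h'^2\le2\|h''\|_\infty\min(h,1-h).
$$
So the Fisher information for $\eta$ in one binary or binomial response is bounded. For a Poisson response it is $e^\eta$, which has bounded expectation.

Condition on the design and the processes $\tau_m$, and use convexity and subadditivity of the squared Hellinger distance. For neighboring $\omega$ this distance is $O(c^2Mnb^{2r+1})=O(c^2)$. With $c$ small, Assouad's lemma gives $R\gtrsim b^{2r}$. This proves $R\gtrsim\mathsf G$.

For the common design, place a bump of height $c\nu^{-r}$ in each interval between consecutive grid times. The law of the data is the same as for $\beta=0$, so $R\gtrsim\nu^{-2r}$. This completes the proofs of Theorems 2, 3 and 4(ii).

### C.2 The probit link

We take $h=\Phi$. If $h(y)=\Phi(\alpha y+\alpha')$, apply the same construction to $\alpha\beta+\alpha'$ and $\alpha^2k$.

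Let $(\beta_0,k_0)$ be as in Remark 2, and place the $J$ intervals where $|\beta_0|$ is bounded away from zero. Set
$$
b=c_1(Mn^2)^{-1/(2r+1+Qr/s)},\qquad w=b^{r/s}\le b,\qquad\epsilon=c_0b^r=c_0w^s .\tag{11}
$$
Here $c_1\le1$ is small enough that $J\ge8$, and $c_0\le1/2$ will be chosen small. Note that $Mn^2\epsilon^2bw^Q\le c_0^2$. Define $\sigma_\omega=(1-\epsilon\phi_\omega^2)^{-1/2}$ and
$$
\beta_\omega=\sigma_\omega\beta_0,\qquad
k_\omega(x,x')=\sigma_\omega(t)\sigma_\omega(t')\big\{k_0(x,x')+\epsilon\,\phi_\omega(t)\phi_\omega(t')\kappa_w(x,x')\big\}.
$$
The kernel $k_\omega$ is positive semidefinite, and $k_\omega(x,x)\ge k_0(x,x)\ge v_0$. Since $w\le b$,
$$
\|\beta_\omega-\beta_0\|_r\lesssim\epsilon b^{-r}=c_0,\qquad\|k_\omega-k_0\|_s\lesssim\epsilon w^{-s}=c_0 .
$$
For small $c_0$ all these pairs lie in $\mathcal F$ and in the prescribed neighborhood.

The responses on one curve are the indicators that $\eta(x_i)+\xi_i>0$, where the $\xi_i$ are independent standard normal variables. They are unchanged if the $i$th variable is divided by $\sigma_\omega(t_i)$. Given the design, the rescaled vector is normal with mean $(\beta_0(t_i))_i$ and covariance matrix
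$$
A_\omega=\big(k_0(x_i,x_j)\big)_{ij}+\epsilon\big(\phi_\omega(t_i)\phi_\omega(t_j)\kappa_w(x_i,x_j)\big)_{ij}+\mathrm{diag}\{1-\epsilon\phi_\omega(t_i)^2\}.
$$
Neither the mean nor the diagonal of $A_\omega$ depends on $\omega$. Also $A_\omega\succeq I/2$.

The Kullback–Leibler divergence between two of these normal laws is at most their symmetrized divergence, which equals
$$
\tfrac12\mathrm{tr}\{A_\omega^{-1}(A_\omega-A_{\omega'})A_{\omega'}^{-1}(A_\omega-A_{\omega'})\}\le2\|A_\omega-A_{\omega'}\|_F^2 .
$$
Suppose that $\omega$ and $\omega'$ differ in one coordinate. An off-diagonal entry of $A_\omega-A_{\omega'}$ is at most $\epsilon$ in absolute value. It vanishes unless $|x_i-x_j|_\infty<w$ and one of $t_i,t_j$ lies in the corresponding interval, an event of probability $O(bw^Q)$. The divergence for the whole sample is therefore
$$
O(Mn^2\epsilon^2bw^Q)=O(c_0^2).
$$

On the $j$th interval, $\beta_\omega$ depends only on $\omega_j$, and its two versions have squared $L^2$ distance of order $\epsilon^2b$. Assouad's lemma gives
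$$
R\gtrsim\epsilon^2\asymp(Mn^2)^{-2/(2+1/r+Q/s)} .
$$
Together with C.1, this proves Theorem 1(a) and Remark 2.

For the common design replace $\phi_\omega$ by the constant $1$, and take $w=1/\nu$ and $\epsilon=c_0\nu^{-s}$. The resulting model has exactly the same law as $(\beta_0,k_0)$. The two mean functions are at distance of order $\nu^{-s}$, which proves Theorem 4(i) in case (a).

### C.3 An arbitrary link with $v_0=0$

Choose $|\bar\beta|<L$ with $h''(\bar\beta)\ne0$, and put $p=h(\bar\beta)$. For $v\ge0$ define $B(v)$ by
$$
Eh\{B(v)+\sqrt v\,\xi\}=p,\qquad\xi\sim N(0,1).
$$
The function $B$ is smooth, $B(0)=\bar\beta$ and $B'(0)=-h''(\bar\beta)/\{2h'(\bar\beta)\}\ne0$. With the choices (11), put
$$
\beta_\omega=B(\epsilon\phi_\omega^2),\qquad k_\omega(x,x')=\epsilon\,\phi_\omega(t)\phi_\omega(t')\kappa_w(x,x').
$$
For small $c_0$ these pairs belong to $\mathcal F$. Let $P_\omega$ be the law of one curve and its design. Under $P_0$ the responses are independent $\mathrm{Bin}(1,p)$ variables.

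Let $\eta$ and $\eta'$ be independent latent processes under the parameter indexed by $\omega$. Put
$$
u(x)=\frac{h(\eta(x))-p}{\sqrt{p(1-p)}},
$$
and define $u'$ from $\eta'$ in the same way. Summing over responses and integrating over the design gives
$$
1+\chi^2(P_\omega,P_0)=E(1+V)^n\le Ee^{nV},\qquad V=\int u(x)u'(x)\,dx,
$$
where we have used $1+V\ge0$.

Divide $[0,1]^Q$ into equal cubes with side between $w/2$ and $w$, and write $V=\sum_cV_c$ accordingly. By the definition of $B$, $Eu(x)=0$, so $EV_c=0$. Moreover $|u(x)|\lesssim\epsilon+|\tau(x)|$, and $\tau(x)$ is normal with variance at most $\epsilon$. By Jensen's inequality, $V_c/(\epsilon w^Q)$ has a uniformly bounded subexponential norm. Consequently
$$
Ee^{\theta V_c}\le\exp(C\theta^2\epsilon^2w^{2Q})\qquad\text{whenever }|\theta|\epsilon w^Q\le C^{-1}.
$$

Color the cubes by their indices modulo three. Cubes of one color are at distance at least $w$ from each other, so their variables $V_c$ are independent. Also, since $w^Q\le b$,
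$$
(n\epsilon w^Q)^2\le c_0^2\,w^Q/(Mb)\le c_0^2 .
$$
For small $c_0$, Hölder's inequality over the $3^Q$ colors therefore gives $Ee^{nV}\le\exp(C'n^2\epsilon^2w^Q)$. Hence
$$
KL(P_\omega^{\otimes M},P_0^{\otimes M})\le M\log\{1+\chi^2(P_\omega,P_0)\}\le C'Mn^2\epsilon^2w^Q\lesssim c_0^2J .
$$

The Varshamov–Gilbert bound provides a set of vectors $\omega$ that contains $0$, has log-cardinality of order $J$, and has pairwise Hamming distances at least $J/8$. The corresponding means are at squared $L^2$ distance of order $\epsilon^2$. Fano's method gives $R\gtrsim\epsilon^2$, which proves Theorem 1(b).

On the common grid take $\beta\equiv B(\epsilon)$ and $k=\epsilon\kappa_{1/\nu}$, with $\epsilon=c_0\nu^{-s}$. The responses are again independent $\mathrm{Bin}(1,p)$ variables, while $|B(\epsilon)-\bar\beta|\asymp\nu^{-s}$. This completes the proof of Theorem 4(i).

### C.4 Proof of (6)

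Fix $(\bar\beta,\bar v)\in\mathbb R\times[0,\infty)$ and let $g=2$. Consider the equation
$$
\Pi\big(\mu\mathbf1,\ v\mathbf1\mathbf1^T+\epsilon I\big)=\Pi\big(\bar\beta\mathbf1,\ \bar v\mathbf1\mathbf1^T\big).
$$
It has two distinct components. At $\epsilon=0$ their Jacobian with respect to $(\mu,v)$ is $D\Xi(\bar\beta,\bar v)$, which is invertible by Lemma 1. The implicit function theorem gives a smooth solution $(\mu(\epsilon),v(\epsilon))$ through $(\bar\beta,\bar v)$.

The derivative $\mu'(0)$ is a rational function of Gaussian convolutions of bounded functions, with a nonvanishing denominator. It is therefore real analytic in $(\bar\beta,\bar v)$ for $\bar v>0$, and continuous up to $\bar v=0$. At $\bar v=0$, formula (4) gives $\mu'(0)=-h''(\bar\beta)/\{2h'(\bar\beta)\}$, which is not identically zero. By analyticity we can choose $(\bar\beta,\bar v)\in(-L,L)\times(v_0,L)$ with $\mu'(0)\ne0$.

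Compare the model $\beta\equiv\bar\beta$, $k\equiv\bar v$ with the model $\beta\equiv\mu(\epsilon)$, $k=v(\epsilon)+\epsilon\kappa_w$. Take $w=M^{-1/(2s+Q)}$ and $\epsilon=c_0w^s$. Both models lie in $\mathcal F$ for small $c_0$.

The laws of the two responses on a curve coincide when $|x_1-x_2|_\infty\ge w$. Otherwise their cell probabilities differ by $O(\epsilon)$ and are bounded away from zero. The total Kullback–Leibler divergence is thus $O(M\epsilon^2w^Q)=O(c_0^2)$. The means differ by order $\epsilon$, and the two-point method proves (6). $\square$

## Appendix D. Proof of Theorem 5

The set $\mathcal F_0$ is compact in the supremum norm, by the Arzelà–Ascoli theorem. For fixed $n$, each response probability is bounded away from zero. By (4) it is also Lipschitz in $(\beta,k)$, uniformly in the design. The normalized log-likelihood therefore converges almost surely to its expectation, uniformly over $\mathcal F_0$.

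The law of one curve determines $m_1$ and $m_2$ almost everywhere. By continuity it determines them everywhere, including the diagonal $x=x'$. By Lemma 1 it then determines $(\beta,k)$. Thus the expected log-likelihood has a unique maximizer, and compactness gives (i).

For (ii), the Hölder ball for $\beta$ has entropy $O(u^{-1/r})$ in the supremum norm. By the Lipschitz property, the one-curve laws have Hellinger bracketing entropy $H(u)=O(u^{-1/r})$. Since $r>1/2$,
$$
\int_0^\epsilon\sqrt{H(u)}\,du\lesssim\epsilon^{1-1/(2r)} .
$$
This is at most a prescribed small multiple of $\sqrt M\,\epsilon^2$ when $\epsilon=CM^{-r/(2r+1)}$ with $C$ large. Under this entropy condition the maximum likelihood estimator has Hellinger error $O_P(\epsilon)$ (Wong and Shen, 1995, Theorem 2).

It remains to pass from Hellinger distance to the mean function. Take any $(\beta,k)$ and $(\beta',k')$ in $\mathcal F$, and retain the first $g=n_0$ observations on a curve. The squared Hellinger distance between the two laws is at least a constant multiple of
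$$
\int|\Pi(\vartheta)-\Pi(\vartheta')|^2\,dx_1\cdots dx_g ,
$$
where $\vartheta$ and $\vartheta'$ are the latent parameters at $x_1,\dots,x_g$. Restrict the integral to the region $\max_j|x_j-x_1|_\infty\le\rho$, where both parameters lie in $\mathcal N$. By Lemma 2 the integrand there is $\gtrsim\{\beta(t_1)-\beta'(t_1)\}^2$. The squared Hellinger distance is therefore $\gtrsim\int(\beta-\beta')^2$, which proves (ii). $\square$
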